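\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,float,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{$L_2$-re-scale boosting is minimax optimal for every dictionary
up to a sharp $\log\log$ factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
$L_2$-re-scale boosting ($L_2$-RBoosting) shrinks the current ensemble
before each new weak learner is added. Xu, Lin, Wang and Xu showed that
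it learns from $m$ samples at the rate $m^{-1/2}\log m$, with a constant
that is exponential in the shrinkage parameter. We determine how far the
algorithm can be from the best possible estimator. For every bounded
dictionary of $n$ weak learners and every input distribution, its risk
over an $l^1$ ball is at most a constant times $\log\log n$ times the sum
of the minimax risk and an almost parametric term
$m^{-1}\log n\log^2m$. A hold-out choice of the stopping time attains
this bound. The factor $\log\log n$ is sharp, even if an oracle chooses
both the stopping time and the shrinkage parameter. The factor disappears
under polynomial entropy conditions, and the exponential constant is
replaced by a transient additive term. The proofs rest on two facts:
re-scaling acts as a squared $l^1$ penalty, and the localized width of a
polytope is controlled, up to $\log\log n$, by its local entropy at a
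single scale.
\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{oosting} builds an accurate predictor by adding weak
learners one at a time, each fitted to the current residual
\cite{Friedman,BY}. For the square loss this is matching pursuit, whose
worst-case error after $k$ steps decays with exponent about $0.182$
instead of $1/2$ \cite{KS}. Well-known modifications truncate the steps
\cite{ZY} or relax the update \cite{BCDD}. Re-scale boosting (RBoosting),
introduced by Lin, Wang and Xu \cite{LWX}, multiplies the ensemble by
$1-\alpha_k$ at step $k$. For the shrinkage degree $\alpha_k=2/(k+u)$,
Xu, Lin, Wang and Xu \cite{XLWX} bounded the excess risk of
$L_2$-RBoosting, with confidence $1-t$, by
\begin{equation}\label{old}
 C(M+\mathcal B)^2\Big(2^{\frac{3u^2+14u+20}{8u+8}}k^{-1}
 +\frac{k\log m}{m}\log\frac2t+n^{-2r}\Big).
\end{equation}
Here $m$ is the sample size, $n$ is the number of weak learners, $M$
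bounds the response, and the target is within $\mathcal Bn^{-r}$ of an
ensemble of $l^1$ norm at most $\mathcal B$. The resulting rate is
$m^{-1/2}$ up to a logarithm, whatever the dictionary.

Many dictionaries allow faster learning. Boosting procedures with faster
guarantees have typically imposed an explicit constraint on the ensemble.
Wang, Guo and Lin \cite{WGL} add truncation to RBoosting with kernel
dictionaries, precisely because no adequate $l^1$ bound was known for
RBoosting itself. Schuler, Li and van der Laan \cite{SLL} combine boosted
trees with a Lasso step. For the unconstrained boosting flow, the recent
Lasso-type rate of Su, Li and Liu \cite{SuLiLiu} assumes that the $l^1$
norm of the path stays bounded. Entropy-dependent approximation rates
are known for the orthogonal greedy algorithm \cite{SX}, which refits all
coefficients at each step.

The natural benchmark for a given dictionary is its own minimax risk.
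The closest result of this kind is due to Zhang \cite{Zhang}. For an
arbitrary fixed design with Gaussian noise, his projected nearest
neighbor estimator is within a factor $O(\sqrt{\log n})$ of the minimax
risk over an $l^1$ ball. A polynomial-time version, based on semidefinite
programming, is within $O(\log n)$. He considered it unlikely that a
greedy algorithm could achieve the same goal. (The recent preprint
\cite{PNN} also concerns the worst-case risk of his estimator. We have
not seen its theorems and claim no comparison with them.)

The aim of this paper is to compare unmodified $L_2$-RBoosting with that
benchmark. We first improve (\ref{old}): the exponential constant is
removed, and the number of iterations in the variance term is replaced by
a local entropy of the dictionary. We deduce that, apart from an almost
parametric term, $L_2$-RBoosting is within $O(\log\log n)$ of the minimax
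risk for every dictionary and every input distribution. The same holds in
Zhang's model. We then construct dictionaries on which the algorithm does
lose a factor $\log\log n$, for all $k$ and $u$. Finally, we show that
sample splitting achieves the upper bound adaptively.

Section II recalls the algorithm and Section III states the results.
Section IV describes the worst-case example. The proofs are in Section V,
and Section VI concludes.

\section{$L_2$-Boosting and $L_2$-RBoosting}

Let $D=\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, be an i.i.d. sample from a
distribution $\rho$ on $\mathcal X\times[-M,M]$. Write $\rho_X$ for the
marginal, $\|\cdot\|_\rho$ for the norm of $L_2(\rho_X)$, and
$f_\rho(x)=\E[y\mid x]$. The generalization error
$\cE(f)=\int(f(x)-y)^2d\rho$ satisfies
\[
 \cE(f)-\cE(f_\rho)=\|f-f_\rho\|_\rho^2 .
\]
Put $\ip fg_m=\frac1m\sum_if(x_i)g(x_i)$ and $\|f\|_m^2=\ip ff_m$. We use
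the same notation for vectors in $\mathbf R^m$, so that the empirical
risk is $\cE_D(f)=\|y-f\|_m^2$. The clipping of $f$ to $[-M,M]$ is
denoted by $\pi_Mf$. Clipping increases neither $\cE$ nor $\cE_D$.

The dictionary $S=\{g_1,\dots,g_n\}$ consists of arbitrary measurable
functions with $\|g_i\|_\infty\le1$. For $f\in\spn(S)$ let
\[
 \|f\|_1=\min\Big\{\sum_i|a_i|:f=\sum_ia_ig_i\Big\},\qquad
 B_R=\{f:\|f\|_1\le R\}.
\]

\begin{algorithm}[H]
\caption{$L_2$-RBoosting \cite{XLWX}}\label{alg}
\begin{algorithmic}
\STATE Step 1 (Initialization): Fix an integer $u\ge1$. Set $f_0=0$,
$k=1$, and let $\alpha_k=2/(k+u)$ for all $k$.
\STATE Step 2 (Selection): Choose $g_k^*\in S$ maximizing
$|\ip{y-f_{k-1}}{g}_m|$.
\STATE Step 3 (Re-scaled update): Set
\[
 \beta_k=\ip{y-(1-\alpha_k)f_{k-1}}{g_k^*}_m,\qquad
 f_k=(1-\alpha_k)f_{k-1}+\beta_kg_k^*.
\]
\STATE Step 4 (Iteration): Replace $k$ by $k+1$ and return to Step 2.
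\end{algorithmic}
\end{algorithm}

\begin{remark}
The choice $\alpha_k=0$ gives $L_2$-Boosting. Step 3 is an exact line
search when $\|g_k^*\|_m=1$, but we do not assume this normalization.
One iteration costs $O(mn)$ operations.
\end{remark}

\section{Theoretical behaviors}

We begin with an oracle inequality, then compare it with the minimax
risk, and finally treat parameter selection. The letters $C,c$ denote
positive absolute constants that may change from line to line. We write
\[
 L=\log\log(16n),\qquad
 \kappa=\frac{\log(2n)\log^2(2m)}m,\qquad
 \kappa_t=\kappa+\frac{\log(2/t)}m,\qquad
 \tau_{k,u}=\frac{u(u-1)}{(k+u)(k+u-1)} .
\]
Note that $L\ge1$ and $\kappa\ge1/m$.

\subsection{Generalization capability and the shrinkage degree}

A set is \emph{$\eps$-separated} if its points are at mutual distances
greater than $\eps$. Let $\cM(A,\eps)$ be the largest size of an
$\eps$-separated subset of $A$. The \emph{local entropy} of the
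dictionary, computed in $\|\cdot\|_\rho$, is
\[
 H(\eps)=\max_{z\in B_1}\log\cM\big(\{f\in B_1:\|f-z\|_\rho\le2\eps\},\eps\big).
\]
Contracting a separated set towards $z$ shows that $H$ is nonincreasing.
Covering successively by balls of half the radius, centered in $B_1$,
then gives
\begin{equation}\label{iter}
 \log\cM\big(\{f\in B_1:\|f\|_\rho\le2^p\eps\},\eps\big)\le pH(\eps),
 \qquad p=1,2,\dots .
\end{equation}

\begin{theorem}\label{oracle}
Let $0<t<1$, $u\ge1$, $1\le k\le1/(L\kappa_t)$ and $h\in\spn(S)$. With
probability at least $1-t$,
\begin{equation}\label{main}
 \cE(f_k)-\cE(f_\rho)+\frac{\|f_k\|_1^2}k\le
 C\Big\{\|h-f_\rho\|_\rho^2+\frac{\|h\|_1^2}k+M^2\tau_{k,u}
 +\frac{M^2\mathcal D_k}m\Big\},
\end{equation}
where
\[
 \mathcal D_k=\min\Big\{k\log\frac{2n}t,\;
 L\Big(H\big((Lk)^{-1/2}\big)+\log\frac{2n}t\Big)\Big\}.
\]
\end{theorem}

To compare with (\ref{old}), let $n$ be polynomial in $m$, and take $h$
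with $\|h\|_1\le\mathcal B$ and $\|h-f_\rho\|_\rho\le\mathcal Bn^{-r}$.
The restriction on $k$ then excludes only values for which (\ref{old})
gives no polynomial rate. Since $\tau_{k,u}\le(u-1)/k$, the first entry
of $\mathcal D_k$ already gives (\ref{old}) with a constant linear in
$u$, and without clipping. For $k\ge u^2$ we have $\tau_{k,u}\le1/k$, so
the dependence on $u$ disappears. The second entry of $\mathcal D_k$ is
the main improvement. It depends on how many different functions the
dictionary can express, and it can be far smaller than $k$.

The starting point is the following deterministic property.

\begin{proposition}\label{structure}
For every $y\in\mathbf R^m$, all $k,u\ge1$ and every $h\in\spn(S)$,
\[
 \cE_D(f_k)+\frac{\|f_k\|_1^2}{2k}\le
 \cE_D(h)+\frac{52\|h\|_1^2}{k+u}+\tau_{k,u}\|y\|_m^2 .
\]
\end{proposition}

Thus $f_k$ behaves like a least squares estimate with penalty
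$\|f\|_1^2/k$. For example, if $u=1$ and $f_\rho\in B_{\mathcal B}$, then
(\ref{main}) gives $\|f_k\|_1\le C(\mathcal B+M)$ as long as
$k\mathcal D_k\le m$, whereas the bound in \cite{XLWX} grows like
$\sqrt k$. Related inequalities are known for greedy and conditional
gradient methods in which a penalty or a constraint is built into the
update \cite{HCB,FGM,SunBach}. Algorithm \ref{alg} contains neither.

\subsection{Comparison with the minimax risk}

Fix $S$, $\rho_X$ and $M$. Let $\mathcal P(\mathcal B)$ be the set of
distributions on $\mathcal X\times[-M,M]$ with marginal $\rho_X$ and
$f_\rho\in B_{\mathcal B}$. The minimax risk is
\[
 R_m(\mathcal B)=\inf_{\hat f}\sup_{\rho\in\mathcal P(\mathcal B)}
 \E\|\hat f-f_\rho\|_\rho^2 .
\]
The infimum is over all estimators, including those that know $\rho_X$
and $\mathcal B$ and have unlimited computing time.

\begin{theorem}\label{upper}
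For all $S$, $\rho_X$, $m\ge2$ and $\mathcal B>0$ there is
$k\in\{0,\dots,m\}$ such that Algorithm \ref{alg} with $u=1$ satisfies
\begin{equation}\label{minimax}
 \sup_{\rho\in\mathcal P(\mathcal B)}\E\|\pi_Mf_k-f_\rho\|_\rho^2\le
 C\Big(1+\frac{\mathcal B^2}{M^2}\Big)\log\log(16n)\,
 \big(R_m(\mathcal B)+M^2\kappa\big).
\end{equation}
\end{theorem}

The next theorem shows that the factor $\log\log(16n)$ cannot be
improved.

\begin{theorem}\label{lower}
Let $M=1$ and $\mathcal B=1/2$. For infinitely many $n$ there are a
dictionary of size $n$, a marginal $\rho_X$, a sample size $m\ge n$ and
$\rho\in\mathcal P(\mathcal B)$ such that, with probability at least
$1/2$,
\[
 \inf_{k\ge0,\;u\ge1}\|\pi_Mf_k-f_\rho\|_\rho^2\ge
 c\log\log(16n)\,\big(R_m(\mathcal B)+\kappa\big).
\]
\end{theorem}

The upper bound also holds in the model of \cite{Zhang}.

\begin{corollary}\label{fixed}
Let $x_1,\dots,x_m$ be fixed, let $\|g\|_m\le1$ for $g\in S$, and let
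$y_i=f^*(x_i)+\xi_i$ with independent $N(0,\sigma^2)$ errors. Let $R^*$
be the minimax risk over $f^*\in B_{\mathcal B}$ for the loss
$\|\cdot\|_m^2$. For $u=1$ and some $k\le m\mathcal B^2/\sigma^2$,
\[
 \sup_{f^*\in B_{\mathcal B}}\E\|f_k-f^*\|_m^2\le
 C\log\log(16n)\Big(R^*+\frac{\sigma^2\log(2n)}m\Big).
\]
\end{corollary}

This replaces the factor $\sqrt{\log n}$ of \cite{Zhang} by $\log\log n$
whenever $R^*\ge\sigma^2\log(2n)/m$. When $R^*$ is close to $\sigma^2/m$,
the purely multiplicative bound of \cite{Zhang} can be the better one.

Under the polynomial entropy condition used in \cite{XLWX}, no
logarithmic factor is needed at all. Let $\mathcal N_2(\mathcal F,\eps)$
be the supremum, over all empirical measures, of the $L_2$ covering
number of $\mathcal F$ at radius $\eps$. In the next theorem $S$ may be
infinite, provided that the maximum in Step 2 is attained and the usual
measurability conditions hold.

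\begin{theorem}\label{power}
Suppose that $\log\mathcal N_2(B_1,\eps)\le A\eps^{-\mu}$ for all
$\eps>0$, where $0<\mu<2$. For all $k,u\ge1$ and $h\in\spn(S)$,
\[
 \E\|\pi_Mf_k-f_\rho\|_\rho^2\le2\|h-f_\rho\|_\rho^2
 +\frac{104\|h\|_1^2}k+2M^2\tau_{k,u}
 +C_\mu M^2\frac{Ak^{\mu/2}+1}m ,
\]
where $C_\mu$ depends only on $\mu$.
\end{theorem}

For $f_\rho$ in the closure of $B_{\mathcal B}$ and fixed $u$, the choice
$k\asymp m^{2/(2+\mu)}$ gives the rate $m^{-2/(2+\mu)}$. This is the
classical minimax rate for entropy of order $\eps^{-\mu}$ \cite{YB}. For
decision stumps in fixed dimension, $\mu=1$ and the rate is $m^{-2/3}$.
The corresponding result of \cite{XLWX} requires $\mu<1$ and has the
larger variance term $(k^{\mu/2}/m)^{(2-\mu)/(2+\mu)}$.

\subsection{Adaptive parameter selection}

Let $m\ge4$ and $1\in\mathcal U\subseteq\{1,\dots,m\}$. Run Algorithm
\ref{alg} on the first $\lfloor m/2\rfloor$ observations for each
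$u\in\mathcal U$. Among the resulting functions $\pi_Mf_k$, with
$0\le k\le m$ and $u\in\mathcal U$, let $\hat f$ minimize the empirical
risk on the remaining observations.

\begin{theorem}\label{adaptive}
For all $S$, $\rho_X$ and $\mathcal B>0$, the bound (\ref{minimax}) holds
with $\hat f$ in place of $\pi_Mf_k$.
\end{theorem}

The estimate $\hat f$ uses no knowledge of $\rho_X$, $\mathcal B$ or $H$.
With $\mathcal U=\{1\}$ it costs $O(m^2n)$ operations.

\section{A worst-case example}\label{example}

The dictionary in Theorem \ref{lower} is explicit. Let $q$ be a large
integer and put
\[
 J=2^q,\quad N=J(q+1),\quad\sigma=J^{-3},\quad m=N\sigma^{-2},\quad
 \gamma=2J\sigma,\quad a=\sqrt{(\log q)/512}.
\]
We take $q$ so large that $a\ge1$ and $\gamma^2a^2\le\sigma/96$. Let
$\rho_X$ be uniform on the $N$ points $(b,i)$, where $1\le b\le J$ and
$0\le i\le q$. Then
\begin{equation}\label{units}
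 \|f\|_\rho^2=\frac1m\sum_x\big(f(x)/\sigma\big)^2 .
\end{equation}
Call $(b,0)$ a \emph{signal point}, and $(b,i)$ with $i\ge1$ a
\emph{noise point}. For each block $b$, the dictionary contains one
signal learner and $2^q$ noise learners:
\[
 \gamma a\,\mathbf 1_{(b,0)},\qquad
 \gamma\sum_{i=1}^q\pm\frac1i\,\mathbf 1_{(b,i)} .
\]
Thus $n=J(J+1)$, $L\asymp\log q$, and $\kappa\le Cq^3/m\le J/m$ for large
$q$. The response equals $a\sigma$ at signal points and is a fair random
sign at noise points. The regression function is $1/(2J)$ times the sum
of the signal learners, so it lies in $B_{1/2}$.

We shall see that the minimax risk is $O(J/m)$. However, the small
correlations of a noise learner with the residual add up to a harmonic
sum of order $\log q$. The greedy rule must therefore fit many noise
points before it selects any signal learner.

\section{Proofs}

The proof of Theorem \ref{oracle} has three ingredients: Proposition
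\ref{structure}, a bound for the noise on a polytope, and a comparison of
the empirical and population norms. The first uses the weighted
telescoping familiar from the analysis of relaxed greedy algorithms.

\begin{IEEEproof}[Proof of Proposition \ref{structure}]
Put $B=\|h\|_1$ and $\delta_k=\cE_D(f_k)-\cE_D(h)$. For one step, write
$\alpha=\alpha_k$, $\beta=\beta_k$, $f=f_{k-1}$, $r=y-f$ and
$\Delta=\|f-h\|_m$. Since $\|g_k^*\|_m\le1$,
\[
 \cE_D(f_k)\le\|r+\alpha f\|_m^2-\beta^2 .
\]
We have $2\ip rf_m=2\ip rh_m-\delta_{k-1}-\Delta^2$. The greedy choice
gives $\ip rh_m\le B|\ip r{g_k^*}_m|\le B(|\beta|+\alpha\|f\|_m)$. Hence
\[
 \delta_k\le(1-\alpha)\delta_{k-1}+\big[2\alpha B|\beta|-\beta^2\big]
 +\big[\alpha^2(2B\|f\|_m+\|f\|_m^2)-\alpha\Delta^2\big].
\]
The first bracket is at most $2\alpha^2B^2-\beta^2/2$. If $k=1$, then
$f=0$ and the second bracket is nonpositive. If $k\ge2$, then
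$\alpha\le2/3$, and $\|f\|_m\le\Delta+B$ bounds the second bracket by
$\alpha^2(3B^2+4B\Delta-\Delta^2/2)\le11\alpha^2B^2$. In both cases
\[
 \delta_k+\tfrac12\beta_k^2\le(1-\alpha_k)\delta_{k-1}+13\alpha_k^2B^2 .
\]
The weights $w_k=(k+u)(k+u-1)$ satisfy $w_k(1-\alpha_k)=w_{k-1}$ and
$w_k\alpha_k^2\le4$. Multiplying by $w_k$ and summing gives
\[
 w_k\delta_k+\frac12\sum_{l=1}^kw_l\beta_l^2\le w_0\|y\|_m^2+52kB^2 .
\]
The same weights give $w_kf_k=\sum_{l\le k}w_l\beta_lg_l^*$. By the
Cauchy--Schwarz inequality,
$w_k^2\|f_k\|_1^2\le kw_k\sum_{l\le k}w_l\beta_l^2$. Insert this in the
last display and divide by $w_k$.
\end{IEEEproof}

The next lemma is the main step. Its closest predecessor is an estimate
of Milman and Szarek \cite{MS}; see \cite[Prop.~5]{AMS}. That estimate
assumes a global entropy bound and loses a factor $\log^3(R/\eps)$, where
$R$ is the radius of the polytope. We need only local entropy, and the
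loss does not depend on $R/\eps$.

\begin{lemma}\label{geometric}
Let $K=\conv\{\pm v_1,\dots,\pm v_n\}$ in a Euclidean space with norm
$|\cdot|$ and unit ball $U$. Let $\xi$ be a random vector with
$\E\exp\ip\xi v\le\exp(\sigma^2|v|^2/2)$ for all $v$. Suppose that
\[
 j\ge\max\big\{1,\ \log(2n),\ \log\cM(K\cap16\eps U,\eps)\big\}.
\]
Then, with probability at least $1-e^{-j}$,
\[
 \ip\xi f\le C\sigma\sqrt j\,\big(\sqrt L\,|f|+L\eps\big)
 \qquad\text{for all }f\in K .
\]
\end{lemma}

The idea is that averages of about $j/\log(2n)$ vertices are few enough
to count, while averages of $j$ vertices approximate $K$ modulo a small
subspace. Only $O(L)$ midpoint operations lead from the first kind to the
second, and each costs $O(\sqrt j)$. Several tools below are borrowed.
Step 1 is a form of Ruzsa's covering argument; compare
\cite[Lemma 10]{AMS}. The projection in Step 2 follows the idea of
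\cite{Zhang}. Step 3 imitates on-line arithmetic \cite{TE}, and Step 5
uses Maurey's sampling method \cite{Pisier}. A logarithmic loss from
repeated midpoints also occurs for approximately convex sets \cite{DHR}.

\begin{IEEEproof}
By scaling we may take $\sigma=\eps=1$.

\emph{Step 1: a set of digits.} We find $\Lambda\subseteq2K$ with
\begin{equation}\label{cover}
 |\Lambda|\le e^j,\qquad2K\subseteq\Lambda+\tfrac12K+8U .
\end{equation}
Let $\Lambda_0\subseteq K$ be any set in which all differences of
distinct points lie outside $\frac14K+4U$. Let $W$ be a $4$-separated
subset of $\frac18K$ of size $\cM(K,32)$. The sums of a point of
$\Lambda_0$ and a point of $W$ are distinct, $4$-separated, and lie in
$2K$. Hence $|\Lambda_0|\,\cM(K,32)\le\cM(K,2)$. On the other hand, $K$
is covered by $\cM(K,32)$ balls of radius $32$ centered in $K$, so
\[
 \cM(K,2)\le\cM(K,32)\,\cM(2K\cap32U,2)\le e^j\cM(K,32).
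\]
Thus $|\Lambda_0|\le e^j$. If $\Lambda_0$ is maximal, then
$K\subseteq\Lambda_0+\frac14K+4U$. Take $\Lambda=2\Lambda_0$.

\emph{Step 2: a projection.} We find a subspace $V$ such that the
orthogonal projection $Q$ onto $V^\perp$ satisfies
\begin{equation}\label{proj}
 \dim V\le8j,\qquad\max_i|Qv_i|\le8\sqrt j .
\end{equation}
Let $q=4\lceil j\rceil\le8j$. If the $v_i$ span fewer than $q$
dimensions, take their span. Otherwise choose $q$ of them, say
$v_1,\dots,v_q$, whose Gram matrix $\Gamma$ has the largest determinant.
Let $d_i$ be the distance from $v_i$ to the span of the other $q-1$
chosen vectors. Let $d$ be the smallest $d_i$, and let $V$ be the
corresponding span. Maximality of the determinant gives $|Qv_i|\le d$ for
all $i\le n$.

Since $(\Gamma^{-1})_{ii}=d_i^{-2}$, we have
$\operatorname{tr}\Gamma^{-1}\le q/d^2$. So at least $q/2$ eigenvalues of
$\Gamma$ are at least $d^2/2$. For $\theta$ in the span of their
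eigenvectors,
\[
 \Big|\sum_i\theta_iv_i\Big|^2\ge\frac{d^2}2\sum_i\theta_i^2
 \ge\frac{d^2}{2q}\Big(\sum_i|\theta_i|\Big)^2 .
\]
Therefore $K$ contains a centered ball of radius $d/\sqrt{2q}$ and
dimension at least $2j$. If this radius were at least $2$, a volume
comparison would give $\cM(K\cap2U,1)\ge2^{2j}>e^j$. Hence
$d^2<8q\le64j$.

\emph{Step 3: rounding digit by digit.} Let
\[
 \Omega=\Big\{\sum_{i\ge0}2^{-i}a_i:a_i\in\Lambda\Big\}\subseteq4K .
\]
Call a sequence $(z_i)_{i\ge0}$ \emph{admissible} if $z_0\in2K+5U$ and
$z_i\in K$ for $i\ge1$. Using (\ref{cover}) with a fixed rule of choice,
write successively
\[
 z_0=a_0+\tfrac12r_0+b_0,\qquad
 r_{i-1}+z_i=a_i+\tfrac12r_i+b_i\quad(i\ge1),
\]
where $a_i\in\Lambda$, $r_i\in K$, $|b_0|\le13$, and $|b_i|\le8$ for
$i\ge1$. Multiplying by $2^{-i}$ and summing, we obtain
\begin{equation}\label{round}
 \sum_i2^{-i}z_i=\omega+\eta,\qquad\omega\in\Omega,\qquad
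 \eta=\sum_i2^{-i}b_i,\qquad|\eta|\le21 .
\end{equation}
We call $\eta$ the \emph{error} of the sequence. What matters is that
$b_i$ depends only on $z_0,\dots,z_i$.

\emph{Step 4: repeated midpoints.} Let $T_s$ be the set of averages of
$s$ vectors from $\{\pm v_i\}$, with repetitions allowed. Put
$s_0=\lfloor j/\log(2n)\rfloor\ge1$, so that $|T_{s_0}|\le e^j$. Let $Z$
be a maximal $5$-separated subset of $5K\cap26U$. By hypothesis,
$|Z|\le e^j$.

Let $G_0$ be the set of errors of the sequences $(f,0,0,\dots)$ with
$f\in T_{s_0}$. For $\zeta\in Z$ and
$\bar a_0,\bar a_1,\ldots\in\frac12(\Lambda+\Lambda)$, consider the
sequence
\begin{equation}\label{seq}
 z_0=\zeta+\bar a_0+\tfrac12\bar a_1,\qquad
 z_i=\tfrac12\bar a_{i+1}\in K\quad(i\ge1).
\end{equation}
Let $G_1$ be the set of all vectors $\eta-\zeta$ for which (\ref{seq}) is
admissible and has error $\eta$. Put $G=\conv(G_0\cup G_1)$. We claim
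that every $f\in T_{2^ps_0}$ has a decomposition
\begin{equation}\label{claim}
 f=\omega+b,\qquad\omega\in\Omega,\qquad|b|\le26,\qquad b\in(p+1)G .
\end{equation}

For $p=0$ this is (\ref{round}). Suppose that it holds for $p$, and let
$f\in T_{2^{p+1}s_0}$. Then $f$ is the midpoint of two elements of
$T_{2^ps_0}$. Averaging their decompositions gives $f=\bar\omega+\bar b$,
where
\[
 \bar\omega=\sum_i2^{-i}\bar a_i\in4K,\qquad
 \bar a_i\in\tfrac12(\Lambda+\Lambda),\qquad|\bar b|\le26,\qquad
 \bar b\in(p+1)G .
\]
Since $\bar b=f-\bar\omega\in5K$, there is $\zeta\in Z$ with
$|\bar b-\zeta|\le5$. The sequence (\ref{seq}) satisfies
$\sum_i2^{-i}z_i=\bar\omega+\zeta$. It is admissible because
\[
 z_0=f-(\bar b-\zeta)-\sum_{i\ge1}2^{-i}z_i\in K+5U+K .
\]
By (\ref{round}), $\bar\omega+\zeta=\omega+\eta$ with $\omega\in\Omega$.
The vector $b=f-\omega=\bar b-\zeta+\eta$ has norm at most $5+21$ and
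lies in $(p+1)G+G=(p+2)G$. This proves (\ref{claim}).

\emph{Step 5: the noise.} Let $l=\lceil\log_2(2\log(2n))\rceil$ and
$s_1=2^ls_0$. Then $1\le l\le CL$ and $s_1\ge j$. The set
\[
 F=\Big\{Q\Big(\sum_{i<l}2^{-i}a_i+2^{2-l}v\Big):
 a_i\in\Lambda,\ v\in T_{s_0}\Big\}
\]
has at most $e^{(l+1)j}$ elements. Over all admissible sequences
(\ref{seq}), the vector $b_i$ takes at most $e^{(2i+5)j}$ values, since
it is determined by $\zeta,\bar a_0,\dots,\bar a_{i+1}$.

For any fixed set of at most $e^\nu$ vectors, a union bound shows that
$\ip\xi v\le\sqrt{10\nu}\,|v|$ throughout the set, except with
probability $e^{-4\nu}$. We apply this to the following sets:
\begin{itemize}
\item $QG_0$ and $-QZ$, with $\nu=j$;
\item $F$, with $\nu=(l+1)j$;
\item a $\frac12$-net of the unit sphere of $V$, with $\nu=13j$;
\item for each $i\ge0$, the set of values of $Qb_i$, with $\nu=(2i+5)j$.
\end{itemize}
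The total failure probability is at most $5e^{-4j}\le e^{-j}$. Since
$\sum_i2^{-i}\sqrt{2i+5}<\infty$, outside the failure event we have
\begin{equation}\label{events}
 \sup_{b\in G}\ip\xi{Qb}\le C\sqrt j,\qquad|(I-Q)\xi|\le C\sqrt j,\qquad
 \ip\xi w\le C\sqrt{Lj}\,|w|\quad(w\in F).
\end{equation}
Fix $\xi$ satisfying (\ref{events}).

Any $v\in K$ is the mean of a random element of $\{\pm v_i\}$. By
(\ref{proj}), the average $\tilde v\in T_s$ of $s$ independent copies
satisfies
\begin{equation}\label{maurey}
 \E\tilde v=v,\qquad\E|Q(\tilde v-v)|\le8\sqrt{j/s}.
\end{equation}
Every $\omega\in\Omega$ equals $\sum_{i<l}2^{-i}a_i+2^{2-l}v$ for some
$v\in K$. Apply (\ref{maurey}) to this $v$ with $s=s_0$, and use
$j/s_0\le2^l$. It follows that $Q\omega$ is the mean of a random $w\in F$
with $\E|w|\le|Q\omega|+32$. Hence
$\ip\xi{Q\omega}\le C\sqrt{Lj}\,(|Q\omega|+32)$. Together with
(\ref{claim}) and (\ref{events}), this gives
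\[
 \ip\xi{Qf}\le C\sqrt{Lj}\,(|Qf|+58)+C(l+1)\sqrt j
 \qquad(f\in T_{s_1}).
\]
Applying (\ref{maurey}) with $s=s_1$ extends this inequality to all
$f\in K$, with $66$ in place of $58$. Finally, add
$\ip\xi{(I-Q)f}\le C\sqrt j\,|f|$.
\end{IEEEproof}

The comparison of norms is an estimate of restricted isometry type
\cite{RV}. For completeness we prove it by a level-set argument in the
spirit of \cite{HR}.

\begin{lemma}\label{norms}
With probability at least $1-t$, every $f\in\spn(S)$ satisfies
\[
 \|f\|_\rho\le C\big(\|f\|_m+\sqrt{\kappa_t}\|f\|_1\big),\qquad
 \|f\|_m\le C\big(\|f\|_\rho+\sqrt{\kappa_t}\|f\|_1\big).
\]
\end{lemma}

\begin{IEEEproof}
Let $\rho_m$ be the empirical measure of the inputs, and let $(\nu,\nu')$
be either ordering of $(\rho_X,\rho_m)$. For
$1\le l\le p=\lceil\log_4m\rceil$, put
$s_l=\lceil32\cdot4^l\log(4m)\rceil$. There are at most $(2n)^{s_l}$
averages $v$ of $s_l$ elements of $\pm S$. Bernstein's inequality and a
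union bound show that, with probability at least $1-t$, for all such $l$
and $v$ and both orderings,
\[
 \nu\big(|v|>\tfrac342^{-l}\big)\le2\nu'\big(|v|>\tfrac342^{-l}\big)+e_l,
 \qquad e_l=C\,\frac{s_l\log(2n)+l+\log(2/t)}m .
\]
Fix a sample in this event and $f\in B_1$. Let $v$ be the average of
$s_l$ independent elements of $\pm S$ with mean $f$. At each $x$,
Hoeffding's inequality shows that $|v(x)-f(x)|>2^{-l}/4$ has probability
at most $1/(2m)$. So some realization of $v$ is within $2^{-l}/4$ of $f$
outside a set of $(\rho_X+\rho_m)$-measure at most $1/m$. Consequently
\[
 \nu(|f|>2^{-l})\le2\nu'(|f|>2^{-l-1})+e_l+3/m .
\]
Since $|f|\le1$, we have pointwise
\[
 f^2\le4^{-p}+4\sum_{l=1}^p4^{-l}\mathbf 1_{\{|f|>2^{-l}\}},\qquad
 \sum_{l=1}^p4^{-l}\mathbf 1_{\{|f|>2^{-l-1}\}}\le\frac{16}3f^2 .
\]
Also $\sum_{l\le p}4^{-l}e_l\le C\kappa_t$. Thus
$\int f^2d\nu\le C(\int f^2d\nu'+\kappa_t)$, and homogeneity completes
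the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{oracle}]
Put $\eps=(Lk)^{-1/2}\ge\sqrt{\kappa_t}$ and
$\|f\|_*^2=\|f\|_m^2+\|f\|_1^2/k$. Let $\mathcal A$ be the expression in
braces in (\ref{main}). Except with probability $t/4$, the inequalities
of Lemma \ref{norms} hold with an absolute constant $C_1\ge1$. Condition
on inputs for which they do.

Consider a subset of $\{f\in B_1:\|f\|_m\le48C_1\eps\}$ that is
$3C_1\eps$-separated in $\|\cdot\|_m$. It is $\eps$-separated in
$\|\cdot\|_\rho$, and its elements satisfy $\|f\|_\rho\le49C_1^2\eps$. By
(\ref{iter}), the logarithm of its size is at most $CH(\eps)$.

The errors $\xi_i=y_i-f_\rho(x_i)$ are conditionally independent and
centered, and each lies in an interval of length $2M$. By Hoeffding's
lemma, we may apply Lemma \ref{geometric} in $(\mathbf R^m,\|\cdot\|_m)$
at scale $3C_1\eps$, with $\sigma=M/\sqrt m$ and
$j=CH(\eps)+\log(8n/t)$. By homogeneity, except with probability $t/4$,
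\[
 \ip\xi f_m\le CM\sqrt{Lj/m}\,\big(\|f\|_m+\|f\|_1/\sqrt k\big)
 \qquad(f\in\spn(S)).
\]
Except with probability $t/4$, we also have
$\max_{g\in S}|\ip\xi g_m|\le CM\sqrt{\log(2n/t)/m}$. The two bounds
together yield
\begin{equation}\label{noise}
 \ip\xi f_m\le CM\sqrt{\mathcal D_k/m}\,\|f\|_*\qquad(f\in\spn(S)).
\end{equation}
Finally, Bernstein's inequality for the inputs shows that, except with
probability $t/4$,
\[
 \|h-f_\rho\|_m^2\le2\|h-f_\rho\|_\rho^2
 +C(\|h\|_1+M)^2\frac{\log(2/t)}m\le C\mathcal A .
\]
The last step uses $\kappa_t\le1/k$ and $\log(2/t)\le\mathcal D_k$.

Expanding the squares in Proposition \ref{structure} gives
\[
 \|f_k-f_\rho\|_m^2+\frac{\|f_k\|_1^2}{2k}\le
 \|h-f_\rho\|_m^2+\frac{52\|h\|_1^2}k+M^2\tau_{k,u}+2\ip\xi{f_k-h}_m .
\]
By the triangle inequality and (\ref{noise}),
$\|f_k-h\|_*^2\le C\mathcal A+C\sqrt{\mathcal A}\,\|f_k-h\|_*$. Therefore
$\|f_k-h\|_*^2\le C\mathcal A$. Lemma \ref{norms} and $\kappa_t\le1/k$
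give $\|f_k-h\|_\rho\le C\|f_k-h\|_*$. One more use of the triangle
inequality proves (\ref{main}).
\end{IEEEproof}

To pass to the minimax risk we use the standard local Fano argument
\cite{YB}.

\begin{lemma}\label{fano}
If $0<\mathcal B\le M/2$ and $\mathcal B^2\eps^2>8R_m(\mathcal B)$, then
$H(\eps)\le4\log2+171\,mR_m(\mathcal B)/M^2$.
\end{lemma}

\begin{IEEEproof}
We may assume that $H=H(\eps)\ge4\log2$. Take $z\in B_1$ and an
$\eps$-separated set of $e^H$ functions $f\in B_1$ within $2\eps$ of $z$.
Define $b>0$ by $b^2=\min\{\mathcal B^2,\,3M^2H/(64m\eps^2)\}$. Let
$P_f\in\mathcal P(\mathcal B)$ have responses $\pm M$ and regression
function $bf$. Bounding the Kullback--Leibler divergence by the $\chi^2$
divergence gives
\[
 m\,\mathrm{KL}(P_f\,\|\,P_z)\le
 m\int\frac{b^2(f-z)^2}{M^2-b^2z^2}\,d\rho_X
 \le\frac{16mb^2\eps^2}{3M^2}\le\frac H4 .
\]
By Fano's inequality, every test among the $P_f$ has average error
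probability at least $1-(H/4+\log2)/H\ge1/2$. Hence
$R_m(\mathcal B)\ge b^2\eps^2/8$. The hypothesis forces $b<\mathcal B$,
so $R_m(\mathcal B)\ge3M^2H/(512m)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{upper}]
Put $\mathcal B_0=\min\{\mathcal B,M/2\}$, $t=1/m$ and
\[
 \eps^2=\frac{8R_m(\mathcal B)+M^2\kappa}{\mathcal B_0^2},\qquad
 k=\Big\lfloor\frac1{L\eps^2}\Big\rfloor .
\]
Then $\eps^2\ge4\kappa\ge\kappa_t$, so $k\le1/(L\kappa_t)\le m$. Since
$R_m(\mathcal B_0)\le R_m(\mathcal B)$, Lemma \ref{fano} gives
$H(\eps)\le C(1+mR_m(\mathcal B)/M^2)$.

If $k=0$, the risk is at most $\mathcal B^2\le L\mathcal B^2\eps^2$. If
$k\ge1$, then $1/k\le2L\eps^2$ and $H((Lk)^{-1/2})\le H(\eps)$. Apply
Theorem \ref{oracle} with $h=f_\rho$, noting that $\tau_{k,1}=0$. On the
exceptional event the clipped loss is at most $4M^2$. Hence
\[
 \E\|\pi_Mf_k-f_\rho\|_\rho^2\le
 CL\Big(\mathcal B^2\eps^2+M^2\frac{H(\eps)+\log(2nm)}m\Big)
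 +\frac{4M^2}m .
\]
In both cases (\ref{minimax}) follows from
$\mathcal B^2/\mathcal B_0^2\le1+4\mathcal B^2/M^2$ and
$\log(2nm)\le Cm\kappa$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{fixed}]
Compute $H$ in $\|\cdot\|_m$. The Gaussian divergence in the proof of
Lemma \ref{fano} is at most $2mb^2\eps^2/\sigma^2$. So that lemma holds
for all $\mathcal B$, with $\sigma$ and $R^*$ in place of $M$ and $R_m$.
Take $\mathcal B^2\eps^2=8R^*+\sigma^2/m$ and
$k=\lfloor1/(L\eps^2)\rfloor$. The case $k=0$ is handled as above.

Let $k\ge1$. Proposition \ref{structure} uses only $\|g\|_m\le1$, and for
$u=1$ it needs no bound on $y$. By (\ref{iter}), Lemma \ref{geometric}
applies directly at scale $(Lk)^{-1/2}$ with $j=4H(\eps)+\log(8n/t)$, for
every $t\in(0,1)$. As in the proof of Theorem \ref{oracle}, we obtain
$\|f_k-f^*\|_m^2\le C(\mathcal B^2/k+L\sigma^2j/m)$ with probability at
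least $1-t$. Integrate this tail bound and insert the bound on $H(\eps)$.
\end{IEEEproof}

The next two proofs use a standard selection inequality
\cite[Th.~7.1]{GKKW}. If $\mathcal F$ is a fixed finite set of functions
bounded by $M$, and $\hat f$ minimizes the empirical risk over
$\mathcal F$ on $m'$ independent observations, then
\begin{equation}\label{select}
 \E\|\hat f-f_\rho\|_\rho^2\le2\min_{f\in\mathcal F}\|f-f_\rho\|_\rho^2
 +CM^2\frac{1+\log|\mathcal F|}{m'} .
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{adaptive}]
Repeat the proof of Theorem \ref{upper} with $\kappa$ and $t$ computed
for the sample size $\lfloor m/2\rfloor\ge m/3$, but keep
$R_m(\mathcal B)$ in the definition of $\eps$. Lemma \ref{fano}, used
with sample size $m$, bounds $H(\eps)$ as before. So one of the
candidates with $u=1$ satisfies (\ref{minimax}). Now apply
(\ref{select}) conditionally on the learning set. There are at most
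$m(m+1)$ candidates, so the additional term is at most $CM^2\kappa$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{lower}]
We use the construction of Section \ref{example}.

\emph{Step 1: $R_m(1/2)\le CJ/m$.} Let $f\in B_{1/2}$. Let $t_b$ be $2J$
times the sum of the absolute coefficients in block $b$, rounded up to an
integer. Then $\sum_bt_b\le2J$ and $|f(b,i)|\le\sigma t_b/i$ for $i\ge1$.
Round the values at noise points towards zero to multiples of $\sigma$.
By (\ref{units}), the squared error on the noise points is at most
\[
 \frac1m\sum_b\sum_{i\ge1}\min\{1,t_b^2/i^2\}\le\frac1m\sum_b2t_b
 \le\frac{4J}m .
\]
There are at most $\binom{3J}J\le8^J$ vectors $(t_b)$. For each of them,
the number of rounded functions is at most
$\prod_b\prod_{i\le t_b}(3t_b/i)\le(3e)^{2J}$. Apply (\ref{select}) to
these $e^{CJ}$ functions, with both the functions and the responses set
to zero at signal points. This estimates $f$ on the noise points with
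risk at most $CJ/m$.

Let $m_x$ be the number of observations at $x$. At a signal point use the
sample mean, or $0$ if $m_x=0$. Its mean squared error is at most
$2\E(m_x+1)^{-1}\le2N/m$. The signal points therefore contribute at most
$2J/m$.

\emph{Step 2: a typical sample.} Now let $\rho$ be the distribution of
Section \ref{example}, and let $\bar y_x$ be the mean response at $x$. By
Chernoff's bound, with probability tending to one as $q\to\infty$,
\begin{equation}\label{counts}
 \frac1{2N}\le\frac{m_x}m\le\frac2N\qquad\text{for all }x .
\end{equation}
Give the noise point $x=(b,i)$ weight $1/i$, and call it \emph{active} if
$|\bar y_x|\ge\sigma/4$. Condition on inputs satisfying (\ref{counts}).
At noise points the $\bar y_x$ are independent, with
$\E\bar y_x^2\ge\sigma^2/2$ and $\E\bar y_x^4\le3(\E\bar y_x^2)^2$. By
the Paley--Zygmund inequality, each is active with probability at least
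$(7/8)^2/3>1/4$. The total active weight thus has mean at least
$\frac14J\log q$ and variance at most $J$. So for large $q$, with
probability at least $1/2$, (\ref{counts}) holds and the active weight is
at least $\frac18J\log q$. Fix such a sample.

\emph{Step 3: one iteration.} Let $g=\pm g_l^*$, with the sign chosen so
that $\lambda=\ip{y-f_{l-1}}g_m\ge0$. The update can be written as
\begin{equation}\label{update}
 f_l=(1-\alpha_l)(f_{l-1}+\lambda g)+\alpha_l\ip yg_m\,g .
\end{equation}
We record three facts.

(a) We have
$\|y-f_l\|_m\le(1-\alpha_l)\|y-f_{l-1}\|_m+\alpha_l\|y\|_m$, so all
residuals have norm at most $1$. Hence $|\lambda g|$ and $|\ip yg_m\,g|$
are pointwise at most $\gamma^2a^2\le\sigma/96$.

(b) We have $g(x)(\bar y_x-f_{l-1}(x))\ge0$ for all $x$. Otherwise,
changing the sign of $g$ at $x$ would increase the correlation.

(c) At each signal point $x$ we have $0\le f_l(x)\le a\sigma$. Indeed,
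$f_l(x)$ is a convex combination of $(1-\alpha_l)f_{l-1}(x)$ and
$a\sigma$.

\emph{Step 4: every iterate has a large error.} Fix $k$ and $u$. If
$f_k\le a\sigma/2$ at all signal points, then (\ref{units}) gives
$\|\pi_Mf_k-f_\rho\|_\rho^2\ge Ja^2/(4m)$.

Otherwise, let $T\le k$ be the last step at which a signal learner is
selected. After step $T$ the signal values are only re-scaled, so (c)
gives $\prod_{T<l\le k}(1-\alpha_l)>1/2$. By (c) and (\ref{counts}), the
correlation at step $T$ is at most $2\gamma a^2\sigma/N$. No noise
learner has a larger correlation, so for each $b$,
\[
 \sum_{i=1}^q\frac1i\,\big|\bar y_{(b,i)}-f_{T-1}(b,i)\big|\le4a^2\sigma .
\]
The noise points with $|\bar y_x-f_{T-1}(x)|>\sigma/8$ thus have total
weight at most $32a^2J=\frac1{16}J\log q$. All weights are at most $1$,
so at least $\frac1{16}J\log q$ active points satisfy
$|\bar y_x-f_{T-1}(x)|\le\sigma/8$.

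Let $x$ be such a point. By symmetry assume that $\bar y_x\ge\sigma/4$.
Then $f_{T-1}(x)\ge\sigma/8$. In particular $T\ge2$, and so
$1-\alpha_T\ge1/3$. By (a) and (b), at every step
\[
 f_{l-1}(x)+\lambda g(x)\ge\min\{f_{l-1}(x),\ \bar y_x-\sigma/96\}.
\]
Induction on $l\ge T-1$, using (\ref{update}) and (a), now gives
\[
 f_l(x)\ge\frac\sigma8\prod_{i=T}^l(1-\alpha_i)-\frac\sigma{96}.
\]
Hence $f_k(x)\ge\sigma/48-\sigma/96=\sigma/96$, whereas $f_\rho(x)=0$.

In both cases $\|\pi_Mf_k-f_\rho\|_\rho^2\ge cJ(\log q)/m$. Since
$L\asymp\log q$ and $R_m(1/2)+\kappa\le CJ/m$, the theorem follows.
\end{IEEEproof}

\begin{remark}
The count in Step 1 also shows that the loss in the Milman--Szarek
estimate cannot be removed entirely. Let $K$ be the convex hull of the
$J2^J$ vectors $\frac12\sqrt J\sum_{i\le J}\pm e_{b,i}/i$, $b\le J$,
where the $e_{b,i}$ are orthonormal. Rounding to multiples of
$1/(2\sqrt J)$ covers $K$ by $e^{CJ}$ unit balls. Yet $K\cap U$ contains
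the box $|x_{b,i}|\le1/(2i\sqrt J)$, whose Gaussian width is at least
$c\sqrt J\log J$. So the bound $O(\sqrt J)$ predicted by
\cite[Conjecture 13]{AMS} fails.
\end{remark}

For the remaining theorem we use a concentration inequality of Wu, Ying
and Zhou \cite{WYZ}, which is also used in \cite{XLWX}.

\begin{lemma}\label{wyz}
Suppose that every $\phi\in\mathcal F$ satisfies $\|\phi\|_\infty\le4$
and $\E\phi^2\le16\,\E\phi$. Suppose also that
$\log\mathcal N_2(\mathcal F,\eps)\le A'\eps^{-\mu}$ for all $\eps>0$,
where $0<\mu<2$. For every $s>0$, with probability at least $1-e^{-s}$,
\[
 \E\phi\le\frac2m\sum_{i=1}^m\phi(x_i,y_i)
 +C_\mu\Big(\frac{A'}m\Big)^{\frac2{2+\mu}}+\frac{Cs}m
 \qquad\text{for all }\phi\in\mathcal F .
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{power}]
The algorithm is homogeneous in $y$, so we may take $M=1$. The functions
$(\pi_1f(x)-y)^2-(f_\rho(x)-y)^2$, $f\in B_R$, satisfy the assumptions of
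Lemma \ref{wyz} with $A'=A(4R)^\mu$. Let
$v=(Ak^{\mu/2}+\log(2/t))/m$. For each $i\ge0$, apply the lemma with
$R=2^i\sqrt{kv}$ and $s=\log(2^{i+1}/t)$. The two remainder terms
together are at most $C_\mu2^iv$, and the total failure probability is at
most $t$.

Given $f\in\spn(S)$, use the least $i$ with $\|f\|_1\le2^i\sqrt{kv}$.
Then $2^iv\le v+2\|f\|_1\sqrt{v/k}$. Hence, with probability at least
$1-t$, all $f\in\spn(S)$ satisfy
\[
 \|\pi_1f-f_\rho\|_\rho^2\le
 2\Big(\cE_D(f)+\frac{\|f\|_1^2}{2k}-\cE_D(f_\rho)\Big)+C_\mu v .
\]
Take $f=f_k$ and apply Proposition \ref{structure}, whose proof does not
use finiteness of $S$. Integrate the tail bound, and use
$\E[\cE_D(h)-\cE_D(f_\rho)]=\|h-f_\rho\|_\rho^2$.
\end{IEEEproof}

\section{Conclusion}

We have obtained four results on $L_2$-RBoosting. First, re-scaling
imposes an implicit squared $l^1$ penalty, and the parameter $u$ enters
the risk bound only through a transient term. Second, up to an almost
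parametric term, the algorithm is within $O(\log\log n)$ of the minimax
risk for every dictionary and input distribution. Third, no choice of $k$
and $u$ improves this factor in the worst case. Fourth, a hold-out rule
attains it.

Two questions remain. We have not shown that the additive term $\kappa$
has the best possible logarithmic factors. Also, the example of Section
\ref{example} uses weak learners of unequal norms, and we do not know
whether the loss persists for normalized dictionaries.

\end{document}
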